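# Generative Complexity of Unifilar Hidden Semi-Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting a continuous-time, discrete-event process typically requires storing a real number, the time since the last event. Generating the process can be much cheaper. For finite unifilar hidden semi-Markov processes with finite statistical complexity, we determine exactly when there is a hidden Markov generator with finite state entropy. Each dwell-time density must satisfy a one-sided Dini condition, an exponential lower bound at long times, and a log-log integrability condition at short times. Two explicit integrals give the least entropy, up to universal factors and an additive term controlled by the statistical complexity. For processes satisfying the Dini condition, this decides when quantum simulators have an infinite memory advantage over all classical generators.

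## I. Introduction

In 1989, Crutchfield and Young measured the structure of a stochastic process by the memory needed to predict it, its statistical complexity $C_\mu$ [1]. Twenty years later, Löhr and Ay emphasized that a mechanism can produce a process with less memory than an observer needs to follow it [2]. The least state entropy of a hidden Markov generator is the *generative complexity* $C_{\rm gen}$ [3]. It is a minimum over all mechanisms, and is nontrivial to find even for binary Markov chains [4].

Spike trains, ion-channel records and other event sequences unfold in continuous time. Marzen and Crutchfield solved the prediction problem for a broad class of them, the unifilar hidden semi-Markov processes [5]. The optimal predictor is a network of real-valued counters. Its statistical complexity is a differential entropy, and the Shannon entropy of a running counter is infinite. Elliott, Gu and Garner then showed that a quantum memory can run such counters with finite entropy [6, 7]. Their classical benchmark was the optimal predictor. This leaves a basic question: must every classical *generator* also have infinite memory?

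The closest earlier results count states. O'Cinneide characterized the dwell-time laws of finite Markov chains [8]. Kingman solved the corresponding problem for countable chains: the relevant densities are lower semicontinuous, positive, and eventually above an exponential [9]. Aldous and Shepp bounded the number of states below in terms of the variance [10]. These results do not control entropy, since a chain of small entropy can pass through infinitely many rare states in every dwell.

We attach two integrals to the dwell-time laws, a *roughness* $\mathcal R$ and a *depth* $\mathcal D$. For every finite unifilar hidden semi-Markov process with finite statistical complexity, we prove
$$
\tfrac1{31}(\mathcal R+\mathcal D)-\bar C_\mu-C\;\le\;C_{\rm gen}\;\le\;C\,(1+\bar C_\mu+\mathcal R+\mathcal D).
$$
Here $C$ is universal and $\bar C_\mu$ is the statistical complexity in natural time units. Thus gamma, lognormal and inverse Gaussian dwell times can be generated exactly with finite classical memory. Dwell times with an absolute refractory period, bounded support or a Gaussian tail cannot.

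Section II defines the two integrals. Section III constructs generators, and Section IV bounds the entropy of every generator from below. Section V draws the consequences for approximate and quantum simulation.

## II. Hidden Semi-Markov Processes and Their Markov Generators

We use the model class of Ref. [5]. There are finitely many hidden states and symbols. In hidden state $g$ the source draws a symbol $x$ and displays it for an independent dwell time, whose law $\phi_g$ on $(0,\infty)$ has finite mean $\bar\tau_g$. The pair $(g,x)$ fixes the next hidden state. Successive symbols differ, and a change of symbol is an *event*. The hidden chain is irreducible, and its present state is almost surely determined by the past symbols. We do not assume that $\phi_g$ has a density.

In the stationary process, let $X_t$, $G_t$ and $A_t$ be the symbol, the hidden state and the time since the last event. Put $p(g)=\Pr(G_0=g)$.

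A *generator* is a stationary Markov process $(S_t)_{t\in\mathbb R}$ on a countable set, with each state labeled by a symbol, whose label process has the finite-dimensional distributions of $X$. No regularity of rates or paths is imposed. The generative complexity is
$$
C_{\rm gen}=\inf \operatorname H[S_0],
$$
with $\inf\emptyset=\infty$. Countability loses nothing, because a variable of finite entropy is discrete.

Logarithms are natural, and $C$ denotes a universal constant that may change from line to line.

Consider one dwell law $\phi$, rescaled to have mean one. Let $T\sim\phi$ and $\Phi(t)=\Pr(T>t)$. The age $A$ within such a dwell has density $\Phi$ and differential entropy $\eta=-\int\Phi\log\Phi\ge0$. Directly,
$$
\Pr(A\le t)=\mathbb E\min(T,t)\le t,\qquad \Pr(A>t)\le\mathbb E[T;T>t]. \tag{1}
$$
Concavity of the logarithm and the bound $\Phi(t)\le2/(1+t)$ give
$$
\mathbb E[T\log(1+T)]\le2\,\mathbb E\log(1+A)\le2(\eta+\log2). \tag{2}
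$$
Conversely, comparing $\Phi$ with the density $(1+t)^{-2}$ gives $\eta\le2\,\mathbb E[T\log(1+T)]$.

Let $f$ be the density of the absolutely continuous part of $\phi$, set to zero on $(-\infty,0]$. Define
$$
f_\delta(t)=\operatorname*{ess\,inf}_{|u-t|<\delta}f(u),\qquad
\omega(\delta)=1-\int_0^\infty t f_\delta(t)\,dt,\qquad
D(t)=\operatorname*{ess\,sup}_{u\ge t}\frac{\log^+(1/f(u))}{1+u}.
$$
The nondecreasing function $\omega$ is the fraction of time lost when the region under $f$ is eroded horizontally by $\delta$. The nonincreasing function $D$ measures the deepest trough of $f$ beyond $t$. The *roughness* and *depth* of $\phi$ are
$$
\mathcal R(\phi)=\int_0^1\omega(\delta)\,\frac{d\delta}{\delta},\qquad
\mathcal D(\phi)=\int_0^\infty\Phi(t)\log\bigl(1+D(t)\bigr)\,dt. \tag{3}
$$
Roughness is akin to the erosion entropy that Li and El Gamal introduced for distributed simulation of random variables [11]. It is infinite if $\phi$ has a singular part.

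For the whole process, put
$$
\mathcal R=\sum_gp(g)\mathcal R(\phi_g),\qquad
\mathcal D=\sum_gp(g)\mathcal D(\phi_g),\qquad
\bar C_\mu=\operatorname H[G_0,X_0]+\sum_gp(g)\eta_g .
$$
The last quantity is the expression for $C_\mu$ in Proposition 1 of Ref. [5], with counter $g$ read in units of $\bar\tau_g$. By *finite statistical complexity* we mean $\bar C_\mu<\infty$. Equivalently, $\mathbb E[T\log(1+T)]<\infty$ for every dwell law.

## III. Generative Architecture

Our generator chooses at the start of each dwell how precise a clock to use. Precise clocks have many states, but they are chosen rarely.

**Theorem 1.** *If $\bar C_\mu$, $\mathcal R$ and $\mathcal D$ are finite, the process has a generator with*
$$
\operatorname H[S_0]\le C\,(1+\bar C_\mu+\mathcal R+\mathcal D).
$$

**Proof.** Fix a dwell law of mean one. Finite roughness forces $\omega(0^+)=0$, so $f$ is its density. Finite depth forces $D(t)<\infty$ for all $t>0$.

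We shall write $f=\sum_{k\ge5}u_k$, where each $u_k$ is produced by a chain of exponential stages. At level $k$, put $n=2^k$ and $\lambda=n^{15}$. Starting from $U_4=0$, we keep the partial sums $U_k=U_{k-1}+u_k$ within the bounds
$$
U_k\le(1-1/n)f\ \text{ a.e.},\qquad \operatorname{Lip}U_k\le2n^2. \tag{4}
$$

*Step 1: the clock at level $k$.* Let
$$
\theta=\theta_k=\inf\{t\ge1/n:\ D(t)\le n\}.
$$
If $\theta>n/16$, set $u_k=0$. Otherwise, for $j\ge0$, define
$$
b_j=2^{1-j}\theta,\qquad N_j=\lambda\,\lceil1+D(b_j/4)\rceil .
$$
Let $B_j$ be independent, each a sum of $N_j$ independent exponential stages of mean $b_j/N_j$. Their total $Z=\sum_jB_j$ has mean $z=4\theta\le n/4$. We call this sequence of stages the *delay line*. Its purpose is to suppress very short dwells.

Let $\ell$ be the convolution of $f_{1/n}$ with the kernel $n^2(1/n-|t|)^+$. Then $\ell\le f$ at every Lebesgue point of $f$, and
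$$
0\le\ell\le n,\qquad \operatorname{Lip}\ell\le n^2,\qquad \int t\,\ell(t)\,dt=1-\omega(1/n).
$$
Define
$$
w=(1-2/n)\ell-U_{k-1},\qquad
r(t)=\min\Bigl\{\bigl(w(t)-2n^{-3}\bigr)^+,\ n^2\operatorname{dist}\bigl(t,\mathbb R\setminus(z,n)\bigr)\Bigr\}.
$$
Both functions have Lipschitz constant at most $\frac32n^2$, and $0\le r\le n$.

Given $Z$, let $J_t$ be Poisson with mean $\lambda(t-Z)^+$. Set
$$
Y_t=z+J_t/\lambda,\qquad u_k(t)=\mathbb E\,r(Y_t).
$$
This is Szász's approximation operator [12] with a random delay. Since $r(z)=0$, expanding the Poisson law gives
$$
u_k=\sum_{1\le i<\lambda n}\frac{r(z+i/\lambda)}{\lambda}\times\bigl(\text{density of }Z+E_{i+1}\bigr), \tag{5}
$$
where $E_{i+1}$ is an independent sum of $i+1$ exponential stages of rate $\lambda$. Coupling the $J_t$ through one Poisson process shows that $\operatorname{Lip}u_k\le\operatorname{Lip}r$. This proves the second half of (4).

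*Step 2: the clock does not overshoot $f$.* Whenever $Y_t>z$ or $t\ge z$,
$$
|Y_t-t|\le\Xi_t:=|Z-z|+\bigl|J_t/\lambda-(t-Z)^+\bigr|.
$$
Every stage of $Z$ has mean at most $n^{-14}$. The exponential and Poisson moment generating functions therefore give
$$
\mathbb E\,e^{s\Xi_t}\le4\exp\bigl(s^2(n^{-13}+tn^{-15})\bigr),\qquad 0\le s\le n^{14}/2.
$$
Taking $s=n^8/4$ and $s=n^2$, respectively,
$$
\Pr(\Xi_t>n^{-5})\le4e^{-n^3/8}\quad(t\le2n),\qquad
\Pr(\Xi_t>t/2)\le4e^{-n^2t/4}\quad(t>2n). \tag{6}
$$
We claim that for almost every $t>0$,
$$
\Pr\bigl(z<Y_t<n,\ |Y_t-t|>n^{-5}\bigr)\le f(t)/n^2. \tag{7}
$$
For almost every $t>\theta$ we have $f(t)\ge e^{-n(1+t)}$. Here (7) follows from (6), because $n\ge32$.

For $t\le\theta$, choose $j$ with $b_j/4<t\le b_j/2$. The event $Y_t>z$ requires $Z<t$, hence $B_j<b_j/2$. By Chernoff's bound this has probability at most $e^{-N_j/8}$. On the other hand, $f(t)\ge e^{-(1+n)D(b_j/4)}$ almost everywhere on this interval. The choice of $N_j$ gives (7).

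If $|Y_t-t|\le n^{-5}$, then $r(Y_t)\le w(t)^+$. So (7) yields $u_k\le w^++f/n$. Since $U_{k-1}+w^+\le(1-2/n)f$, the first half of (4) follows.

*Step 3: the clocks exhaust $f$.* Let $e_k=\int t\,(f-U_k)\,dt$. On $[z+1/n,\,n-1/n]$ the cutoff in $r$ is inactive, and (6) gives $u_k\ge r-2n^{-3}$. On that interval, therefore,
$$
U_k\ge(1-2/n)\ell-4n^{-3}.
$$
The interval contributes at most $\omega(1/n)+4/n$ to $e_k$. Since $z+1/n\le5\theta$, (1) shows that shorter times contribute at most $5\Pr(A<\theta)$. By the definition of $\theta$,
$$
\Pr(A<\theta)\le1/n+\Pr(D(A)>n).
$$
Adding the contribution of longer times,
$$
e_k\le\omega(1/n)+9/n+5\Pr(D(A)>n)+\mathbb E[T;T>n/16]. \tag{8}
$$
This also holds when $\theta>n/16$, since then the right side is at least $\Pr(A<\theta)+\Pr(A\ge\theta)=1$. Summing over $n=2^k$ and using (2),
$$
\sum_ke_k\le C\bigl(1+\eta+\mathcal R(\phi)+\mathcal D(\phi)\bigr). \tag{9}
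$$
In particular, $f=\sum_ku_k$ almost everywhere.

*Step 4: the generator and its entropy.* At the start of a dwell, choose $(k,i)$ with the weights in (5), which now sum to one. Count down through $i+1$ stages of rate $\lambda$, storing only $k$ and the number of stages remaining. Then traverse the level-$k$ delay line in the order $B_0,B_1,\ldots$. This takes finite time, after which the next dwell begins. The dwell time has exactly the density $f$.

The stationary probability of a stage is its expected occupation time per dwell. Hence the stationary level $\kappa$ satisfies $\Pr(\kappa>k)=e_k$, and (9) bounds $\mathbb E\kappa$. The entropy has the following contributions.

- The level contributes at most $(\log2)\,\mathbb E\kappa$.
- The choice between countdown and delay line contributes at most $\log 2$.
- The countdown at level $k$ has at most $2^{16k}$ states.
- Within a delay line, the block index has law $2^{-j-1}$ and entropy $\log4$.
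- The stage within block $j$ costs $\log N_j\le Ck+\log(1+D(b_j/4))$.

Let $a_k=\int u_k$. Block $j$ of level $k$ has stationary probability $a_kb_j$. Since $D$ is nonincreasing,
$$
\sum_ka_k\sum_jb_j\log\bigl(1+D(b_j/4)\bigr)\le8\int_0^\infty\Bigl(\sum_{k:\,\theta_k>t}a_k\Bigr)\log(1+D(t))\,dt.
$$
A level-$k$ dwell exceeds $\theta_k$ with probability at least $1/2$, because $B_0$ does. The inner sum is thus at most $2\Phi(t)$, and the right side is at most $16\,\mathcal D(\phi)$. The total entropy is at most $C\,\mathbb E\kappa+16\,\mathcal D(\phi)$.

Finally, build this clock for every $g$, restore its time unit, and include $(g,x)$ in the state. At the end of each dwell, draw the next pair according to the model. All holding times are exponential and the rule for continuing depends only on the present state. The stationary version is therefore a generator of $X$. The chain rule for entropy finishes the proof. ∎

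## IV. Informational Architecture

The converse must cover arbitrary generators. The key fact is that the time between the first and last visits to a frequently occupied state cannot be shaped freely.

Call a probability measure $\gamma$ on $[0,\infty)$ a *$K$-law* if its Laplace transform is $q/\psi(s)$, where
$$
\psi(s)=q+bs+\int_{(0,\infty)}(1-e^{-st})\,\nu(dt),\qquad q>0,\quad b\ge1,\quad\psi(1)\le K,
$$
for a positive measure $\nu$. Such laws are multiples of Kingman's $p$-functions [9]. Part (a) below is a form of Bloomfield's inequality [13]; we include its proof.

**Lemma 1.** *Let $\gamma$ be a $K$-law.*

*(a) $\gamma(dt)\ge(q/K)\,e^{-2K(1+t)}\,dt$ on $(0,\infty)$.*

*(b) For each $r\ge1$, $\gamma$ is the sum of a positive measure of mass at most $3K/r$ and a nonnegative density with Lipschitz constant at most $31K^2r^2$ on $\mathbb R$.*

**Proof.** (a) First let $\nu$ be finite, and put $\bar\nu=(\nu+q\delta_\infty)/b$. Let requests for service of length $x$ arrive at times $u>0$ as a Poisson process of intensity $du\,\bar\nu(dx)$. An initially idle server accepts requests when idle and ignores them when busy. By a renewal calculation, the probability that it is idle at time $t$ has Laplace transform $b/\psi$. So $\gamma$ has density $q/b$ times this probability.

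The server is certainly idle at $t$ if no requested interval $[u,u+x)$ covers $t$. That event has probability $\exp(-\int\min(x,t)\,\bar\nu(dx))$. Now use $\min(x,t)\le2(1+t)(1-e^{-x})$ and $1\le b\le K$. For general $\nu$, restrict it to $(\epsilon,\infty)$ and take a weak limit as $\epsilon\to0$.

(b) For $\xi\ge2$ we have $\nu((\pi/\xi,\infty))\le K(1+\xi/\pi)\le K\xi$. Also $\sin\xi t\ge0$ for $t\le\pi/\xi$, and $\sin^2\le2(1-\cos)$. Cauchy–Schwarz gives
$$
\operatorname{Im}\psi(i\xi)\ge\xi-\sqrt{K\xi}\,\sqrt{2\operatorname{Re}\psi(i\xi)}.
$$
Thus either $\operatorname{Re}\psi(i\xi)\ge\xi/(8K)$ or $\operatorname{Im}\psi(i\xi)\ge\xi/2$. The function $\chi=r/(\psi+r)$ consequently satisfies
$$
|\chi(i\xi)|\le\min(1,\,8Kr/|\xi|)\qquad\text{for all real }\xi.
$$
It is the transform of a subprobability measure, namely the law at an exponential time of the killed subordinator with exponent $\psi$. By Fourier inversion, the measure with transform $\chi^3$ has a density whose derivative is bounded by
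$$
\frac1{2\pi}\int|\xi|\,|\chi(i\xi)|^3\,d\xi\le\frac{96}{\pi}K^2r^2\le31K^2r^2 .
$$
Finally,
$$
\frac q\psi=\frac qr\,(\chi+\chi^2+\chi^3)+\frac q\psi\,\chi^3 .
$$
The first term has mass at most $3q/r\le3K/r$. The second is that density convolved with $\gamma$, so it obeys the same Lipschitz bound. ∎

**Theorem 2.** *Let $S$ be any generator, let $g$ be a hidden state, and put $H_g=\operatorname H[S_0\mid G_0=g]$. Then*
$$
\mathcal R(\phi_g)\le15H_g+30\eta_g+C,\qquad \mathcal D(\phi_g)\le16H_g+7.
$$

**Proof.** The label process has a piecewise constant modification, which we identify with $X$. Up to null sets, its behavior on an interval is determined by the states on that interval. In particular, $G_0$ and $A_0$ are determined by $(S_t)_{t\le0}$.

Choose time units so that $\phi=\phi_g$ has mean one. Number the states so that $m_i=\Pr(S_0=i\mid G_0=g)$ is nonincreasing, and let $\varepsilon_N=\sum_{i>N}m_i$. Since $m_i\le1/i$,
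$$
\sum_{N\ge1}\varepsilon_N\log\frac{N+1}N=\sum_im_i\log i\le H_g. \tag{10}
$$

*Step 1: a discrete chain for one dwell.* For $h>0$, consider the killed Markov chain with initial law and transition matrix
$$
\alpha_h(i)=\Pr(S_0=i\mid G_0=g,\ A_0<h),\qquad
Q_h(i,j)=\Pr(S_h=j,\ \text{no event in }(0,h]\mid S_0=i).
$$
Count each visit to a state as time $h$, and let $T_h$ be the lifetime. The Markov property and stationarity give
$$
(\alpha_hQ_h^k)(i)=\frac{\Pr\bigl(S_0=i,\ kh\le A_0<(k+1)h\mid G_0=g\bigr)}{\Pr(A<h)}.
$$
As $h\to0$ we have $\Pr(A<h)/h\to1$. Summing over $i$ shows that $T_h$ converges in law to $\phi$, with $\mathbb ET_h\to1$.

Given $N$, write $T_h=L+O$, where $L$ is the time spent in $\{1,\ldots,N\}$ and $O$ the time spent elsewhere. Summing over $k$ gives $\mathbb EO\to\varepsilon_N$.

*Step 2: decomposition at a state.* Take a state $i$ and a set of forbidden states not containing it. Both may depend on $h$. Let $c_k$ be the probability of a first return to $i$ in $k$ steps without entering a forbidden state, and put
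$$
\psi_h(s)=\frac1h\Bigl(1-\sum_{k\ge1}c_ke^{-skh}\Bigr).
$$
Starting from $i$, the expected time at $i$, discounted at rate one and stopped at the forbidden set, is $1/\psi_h(1)$. So a window $[j,j+1)$ contributes at most $e\Pr(T_h>j)/\psi_h(1)$ to the undiscounted time. Since $\sum_{j\ge0}\Pr(T_h>j)\le1+\mathbb ET_h$, for small $h$ we obtain
$$
\mathbb E[\text{time at }i\text{ before entering a forbidden state}]\le6/\psi_h(1). \tag{11}
$$

Now restrict to the event that the chain visits $i$ and no forbidden state. Cut its path at the first and last visits to $i$. The time between these visits is independent of the remaining time, and has Laplace transform $\psi_h(0)/\psi_h(s)$.

Suppose $\psi_h(1)\le K$ along a sequence $h\to0$. We claim that, along a subsequence, the law of $T_h$ restricted to this event converges
$$
\text{to zero or to }\gamma*V,\quad\text{with }\gamma\text{ a }K\text{-law and }V\text{ a finite measure on }[0,\infty). \tag{12}
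$$
Indeed, each $\psi_h$ is a Bernstein function, with
$$
(1-e^{-sh})/h\le\psi_h(s)\le K\max(1,s).
$$
A subsequence converges pointwise on $(0,\infty)$, and a pointwise limit of Bernstein functions is a Bernstein function [14, Ch. 3]. The limit satisfies $\psi(s)\ge s$, so its drift $b$ is at least one. If the probability of the event stays bounded away from zero, tightness of $T_h$ makes both independent pieces tight. The first piece then has a limit with transform $q/\psi$, where necessarily $q=\psi(0^+)>0$. This proves (12).

*Step 3: roughness.* Fix $N$ and let $K=N^2$. Select a state in $\{1,\ldots,N\}$ with $\psi_h(1)\le K$, if there is one, and declare it forbidden. Repeat, recomputing $\psi_h$ each time, until no such state remains. Call the selected states $i_1,i_2,\ldots$.

The events "visit $i_j$ but none of $i_1,\ldots,i_{j-1}$" are disjoint. Their complement $B$ is the event that no selected state is visited. Applying (11) to the unselected states gives $\mathbb E[L;B]\le6N/K$.

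Apply (12) to each of the at most $N$ events, along a common subsequence. We get
$$
\phi=\phi_B+\sum_j\gamma_j*V_j,\qquad \int t\,d\phi_B\le\varepsilon_N+6/N,
$$
where the $V_j$ have total mass at most one. By Lemma 1(b) with $r=N^4$, the sum is a positive measure of mass at most $3/N^2$ plus a density $v$ with $\operatorname{Lip}v\le31N^{12}$.

For $\delta=N^{-15}$ we then have $f_\delta\ge v-31N^{-3}$. Integrating against $t\,dt$ over $[0,N]$ yields
$$
\omega(N^{-15})\le\varepsilon_N+\mathbb E[T;T>N]+25/N. \tag{13}
$$
By monotonicity of $\omega$ and (10),
$$
\mathcal R(\phi)\le15\sum_N\omega(N^{-15})\log\frac{N+1}N\le15H_g+15\,\mathbb E[T\log(1+T)]+C .
$$
Together with (2), this is the first inequality.

*Step 4: depth.* We show that the chain can finish quickly while passing through a state where it could also have lingered. Fix $t>0$ and define
$$
y=\Pr(A\le t),\qquad N=N(y)=\min\{N\ge1:\varepsilon_N\le y/8\},\qquad M=N/y.
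$$
By (1), $M\ge1$ and $N\le Mt$.

Let $\mathcal E=\{O\le t/2,\ T_h\le8t/y\}$. Let $L'$ be the part of $L$ due to steps begun before time $t$. Since $L'\ge\min(T_h,t)-O$, Markov's inequality gives, for small $h$,
$$
\mathbb E[L';\mathcal E]\ge\mathbb E\min(T_h,t)-3\,\mathbb EO-\frac y8\,\mathbb ET_h\ge\frac y3 .
$$
Some state $i\le N$ accounts for at least $1/(3M)$ of this expectation. Use (11) with no forbidden states, and the bound $L'\le t+h$. For small $h$ these give
$$
\psi_h(1)\le K:=18M,\qquad \Pr(i\text{ is visited},\ \mathcal E)\ge\frac1{4Mt}. \tag{14}
$$

Define $\Lambda(s,s')=\mathbb E[e^{-sL-s'O};\ i\text{ is visited}]$. We claim that for $s,s'>0$,
$$
-\partial_s\log\Lambda(s,s')\le\frac{2Nh}{1-e^{-sh}}\le2N(1/s+h). \tag{15}
$$
The left side is the mean of $L$ when paths are weighted as in $\Lambda$. Enlarge the chain by a flag recording whether $i$ has been visited. The weight is then a product along the path, with a condition only on its final state. At most $2N$ enlarged states contribute to $L$. For each of them, the total weight of paths making exactly $k\ge1$ visits is proportional to $\rho^{k-1}$, where $\rho\le e^{-sh}$ is the total weight of a return loop. The mean number of visits is at most $1/(1-\rho)$, which proves (15).

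Integrate (15) from $1$ to $s$, and bound $\Lambda(1,s)$ below using (14):
$$
\Lambda(s,s)\ge s^{-2N}e^{-2Nsh}\cdot\frac{e^{-8Mt-st/2}}{4Mt}.
$$
Take $s=64M^2$, so that $s/2\ge M(2\log s+16)$. Using $N\le Mt$ and $\log(8Mt)\le8Mt$, we find
$$
\liminf_{h\to0}\Lambda(s,s)\ge2e^{-st}.
$$

By (12), the law of $T_h$ restricted to visiting $i$ has a subsequential limit $\gamma*V\le\phi$. Its Laplace transform at $s$ is at least $2e^{-st}$, and times beyond $t$ contribute at most $e^{-st}$. Hence $(\gamma*V)[0,t]\ge e^{-st}$.

Also $\gamma[0,t]\le e^tq/\psi(1)\le qe^t$, so $qV[0,t]\ge e^{-(s+1)t}$. Lemma 1(a) now gives
$$
f(u)\ge K^{-1}e^{-2K(1+u)}e^{-(s+1)t}\qquad\text{for almost every }u\ge t.
$$
Therefore
$$
1+D(t)\le2+3K+s\le120\,\bigl(N(y)/y\bigr)^2. \tag{16}
$$
When $t$ has density $\Phi$, the variable $y$ is uniform on $(0,1)$. The set where $N(y)>N$ has measure at most $8\varepsilon_N$, so (10) gives $\int_0^1\log N(y)\,dy\le8H_g$. Averaging the logarithm of (16),
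$$
\mathcal D(\phi)\le\log120+2+16H_g\le16H_g+7. \qquad ∎
$$

The two theorems combine into the main result.

**Theorem 3.** *For a finite unifilar hidden semi-Markov process with $\bar C_\mu<\infty$,*
$$
\tfrac1{31}(\mathcal R+\mathcal D)-\bar C_\mu-C\le C_{\rm gen}\le C\,(1+\bar C_\mu+\mathcal R+\mathcal D).
$$
*In particular, $C_{\rm gen}<\infty$ if and only if every dwell law, rescaled to mean one, has a density $f$ such that:*

1. $\displaystyle\int_0^1\frac{d\delta}\delta\int_0^\infty t\,\bigl(f(t)-f_\delta(t)\bigr)\,dt<\infty$;
2. $f(t)\ge e^{-\beta t}$ *for some $\beta<\infty$ and almost every $t\ge1$;*
3. $\displaystyle\int_0^1\log^+\log^+\frac1{\operatorname{ess\,inf}_{[t,1]}f}\,dt<\infty$.

**Proof.** The upper bound is Theorem 1. For the lower bound, average Theorem 2 over $g$ and use $\sum_gp(g)H_g\le\operatorname H[S_0]$.

Finite roughness is equivalent to having a density that satisfies condition 1. Since $D$ is nonincreasing and $\Phi(0^+)=1$, depth is finite exactly when $\log(1+D)$ is integrable near zero. Condition 2 says that $D(1)<\infty$. For $t<1$, put $d(t)=\log^+(1/\operatorname{ess\,inf}_{[t,1]}f)$. Then
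$$
\max\{d(t)/2,\,D(1)\}\le D(t)\le\max\{d(t),\,D(1)\}.
$$
So finite depth is equivalent to conditions 2 and 3 together. ∎

The criterion is easy to apply. Bounding $f-f_\delta$ by the local variation of $f$ gives
$$
\omega(\delta)\le2\delta+4\delta\int_0^\infty t\,|df(t)|.
$$
Hence every law in the following table has finite roughness. Each also has finite $\eta$.

| Dwell-time law | $C_{\rm gen}$ |
|---|---|
| Gamma of any shape, lognormal, inverse Gaussian | finite |
| Weibull of shape at most $1$; density $\propto(1+t)^{-a}$ with $a>2$ | finite |
| Uniform; exponential after a refractory period | infinite |
| Half-normal; Weibull of shape above $1$ | infinite |
| Density $\propto\exp(-t-e^{t^{-a}})$ with $a>0$ | finite exactly when $a<1$ |

Condition 1 is independent of the others. A density proportional to $e^{-t}(1+\mathbf 1_F(t))$, with $F$ closed, nowhere dense and of positive measure, has finite depth but $\omega(0^+)>0$.

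## V. Approximate and Quantum Simulation

The generator of Theorem 1 makes infinitely many transitions before each event. Nevertheless, $C_{\rm gen}$ describes ordinary finite devices. A *simulator* is a stationary, finite-state, labeled Markov chain that holds each state for a time step $h$. A sequence of simulators *converges to $X$* if $h\to0$ and the finite-dimensional distributions of the outputs converge to those of $X$. The following is a continuous-time counterpart of Löhr's semicontinuity theorem [3].

**Proposition 1.** *$C_{\rm gen}$ is the infimum of $\liminf\operatorname H[S_0]$ over sequences of simulators converging to $X$.*

**Proof.** Given a generator, sample it at step $h$. Keep finitely many states, of total probability at least $1-h^2$, and merge the others according to their labels. Take the Markov chain with the resulting law of consecutive pairs. Its entropy is no larger. Paths that avoid merged states keep their probabilities, so these simulators converge to $X$.

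Conversely, take converging simulators whose entropies tend to $H<\infty$. Rank the states of each label by probability. Bounded entropy makes the stationary laws tight, so a subsequence converges in total variation to some $\pi$ with $\operatorname H[\pi]\le H$.

For a simulator with transition matrix $P$, form the resolvent $R(s)=(s+(I-P)/h)^{-1}$. The matrix $sR(s)$ is stochastic and preserves the stationary law. It advances the chain by a geometric time, which approaches an exponential time of rate $s$. By tightness, and equicontinuity in $s$, a further subsequence of these matrices converges row by row in total variation on the support of $\pi$. The limits $sR(s)$ are Markov contractions of $L^2(\pi)$, and $R$ satisfies the resolvent equation.

Let $E_x$ be multiplication by the indicator $\mathbf 1_x$ of label $x$. Convergence of the outputs implies that
$$
\bigl\langle1,\ E_{x_0}\,s_1R(s_1)\,E_{x_1}\cdots s_kR(s_k)\,E_{x_k}1\bigr\rangle_\pi \tag{17}
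$$
is the probability that $X$ shows $x_0,\ldots,x_k$ at times separated by independent exponentials of rates $s_1,\ldots,s_k$.

We use a standard fact [15, Chs. VIII–IX]. If $R$ satisfies the resolvent equation on a Hilbert space and $\|sR(s)\|\le1$, then $sR(s)$ converges strongly, as $s\to\infty$, to an orthogonal projection $\Pi$. On the range of $\Pi$, it is the resolvent of a strongly continuous contraction semigroup.

Here $\Pi$ is also Markov, so it is conditional expectation onto a partition of the states. The semigroup defines a stationary Markov process on the blocks of that partition. Stochastic continuity of $X$ and (17) give $\langle\mathbf 1_x,\Pi\mathbf 1_x\rangle=\langle\mathbf 1_x,\mathbf 1_x\rangle$, so labels are constant on blocks. Uniqueness of Laplace transforms in (17) shows that the block process generates $X$. Its entropy is at most $\operatorname H[\pi]\le H$. ∎

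When the criterion of Theorem 3 fails, classical memory must therefore diverge as accuracy improves.

Now consider the quantum simulator of Refs. [6, 7], with the pair $(g,x)$ stored classically. It stores the age $a$ as the unit vector $\sqrt{f(a+\cdot)/\Phi(a)}$ in $L^2(0,\infty)$. It advances time by translating this vector toward the origin, where detection triggers an event. Its memory is
$$
C_q=\operatorname H[G_0,X_0]-\sum_gp(g)\operatorname{Tr}\rho_g\log\rho_g,\qquad
\rho_g=\int_0^\infty|v_a\rangle\langle v_a|\,da,\quad v_a=\sqrt{f_g(a+\cdot)}.
$$

**Proposition 2.** *If $\bar C_\mu$ and $\mathcal R$ are finite, then $C_q\le C(1+\bar C_\mu+\mathcal R)$. For such processes, $C_{\rm gen}-C_q$ is infinite exactly when $\mathcal D$ is infinite.*

**Proof.** Fix $g$ and use mean-one units. Von Neumann entropy is at most the entropy of a measurement in any orthonormal basis. Use the Haar basis on each unit interval. An outcome consists of a unit interval, a level, and one of at most $2^k$ positions at level $k$.

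The interval index has the law of $\lfloor A\rfloor$. By (2), its entropy is at most $C(1+\eta)$.

The probability of a level at least $k\ge0$ is the integral over $a$ of the squared distance from $v_a$ to the functions constant on dyadic intervals of length $2^{-k}$. Approximate $v_a$ on each such interval by its essential infimum, and use $(v-c)^2\le v^2-c^2$ for $v\ge c\ge0$. The probability is at most
$$
\int_0^\infty\!\!\int_0^\infty(f-f_{2^{-k}})(a+t)\,dt\,da=\omega(2^{-k}).
$$
So level and position together cost at most $C(1+\mathcal R(\phi_g))$. Averaging over $g$ gives the bound, and Theorem 3 gives the last statement. ∎

Even an infinite advantage emerges very slowly. Let $C_{\rm gen}(\epsilon)$ be the infimum of the generative complexity when each $\phi_g$ may be replaced by a law of the same mean within total variation distance $\epsilon$.

**Proposition 3.** *If $\bar C_\mu$ and $\mathcal R$ are finite, then $C_{\rm gen}(\epsilon)=O(\log\log(1/\epsilon))$ as $\epsilon\to0$. If some $\phi_g$ also gives zero mass to an interval in $(0,\infty)$, then $C_{\rm gen}(\epsilon)=\Theta(\log\log(1/\epsilon))$. The implied constants may depend on the process.*

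**Proof.** In mean-one units, replace $f$ by $(1-\epsilon)f+\epsilon e^{-t}$. Then $D\le1+\log(1/\epsilon)$ everywhere. Roughness stays bounded because essential infima are superadditive, and $\eta$ increases by at most $1+\log2$. Theorem 1 gives the upper bound.

Suppose $\phi_g[a,b]=0$ with $0<a<b$. Any admissible replacement has $\operatorname{ess\,inf}_{[a,b]}f\le\epsilon/(b-a)$. Hence
$$
D(t)\ge\frac{\log((b-a)/\epsilon)}{1+b}\qquad\text{for }t\le a.
$$
Its value of $\int_0^a\Phi$ differs from the original by at most $a\epsilon$. So its depth is at least a positive multiple of $\log\log(1/\epsilon)$ for small $\epsilon$, and Theorem 2 applies. ∎

## VI. Conclusion

For finite unifilar hidden semi-Markov processes of finite statistical complexity, infinite generative memory has exactly two sources. A dwell law may be too rough, or its density may come too close to zero. A quantum memory pays nothing for the second. Where neither occurs, the predictor's real-valued counters can be replaced exactly by a classical mechanism of finite entropy.

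Parts of the argument reach beyond this class. Theorem 1 does not use unifilarity. The proof of Theorem 2, with the conditioning on $g$ dropped, applies to the overall dwell law of any stationary piecewise constant process with a finite, positive event rate. For nonunifilar sources, however, we have not shown that the two bounds match. That case, the case of infinite statistical complexity, and the optimal constants in Theorem 3 remain open.
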